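# Vibrational Control of Networks with Transmission Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control stabilizes a network without measurements by adding zero-mean oscillations to its edge weights. If the edges transmit instantaneously, it can succeed only when the system matrix has negative trace. This paper studies linear networks of scalar nodes in which every edge has a known positive delay and can be vibrated periodically and independently. The trace obstruction then disappears: a network is stabilizable if and only if every node that lies on no cycle is stable. With unrestricted amplitudes, the period can be arbitrarily short if every strongly connected component that has a cycle has two with incommensurable delays. We also treat the classical regime, in which the period $T$ tends to zero and the amplitude is $O(1/T)$. There, the attainable decay rates are exactly those of the time-invariant networks obtained by assigning arbitrary weights to walks of length at least two. In this regime, a node with rate $d$ and a self-loop of weight $a$ and delay $\tau$ is stabilizable if and only if $|a\tau+\frac12e^{d\tau}|<2(\ln 16-d\tau)$. For identical stable nodes with a common delay, such vibrations exactly double the threshold on the spectral radius of the coupling as the delay tends to infinity.

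## I. Introduction

Feedback is difficult to apply to a network whose states cannot be measured in real time. Vibrational control avoids measurements by making the parameters of a system oscillate around their nominal values. Qin, Pasqualetti, Bassett, and van Gerven [1] developed this idea for networks. Motivated by brain stimulation, they allow vibrations only on existing edges. They show that such vibrations can reweight, remove, and create connections in an averaged *functioning network*, and they derive sufficient conditions for stabilization.

Their model has a limit that no design can overcome. By Liouville's formula, zero-mean vibrations do not change the average rate at which volumes grow. The trace of the system matrix must therefore be negative, as in Meerkov's theory [2]. In particular, a network of unstable nodes can never be stabilized.

This argument requires instantaneous transmission. However, an axon or a communication link takes time to carry a signal, so a vibration applied to an edge multiplies a *delayed* state. At high frequency, even a short delay spans many periods. We show that this changes which networks can be stabilized, and we determine the conditions that replace the trace condition.

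**Related work.** Graph conditions for delay-free networks are given in [1], [3]. Periodic inputs are used to extend the graph of a bilinear system in [4]. Averaging theorems and sufficient conditions for vibrational stabilization of delay systems appear in [5]–[7].

The closest line of work concerns periodic gains on delayed feedback, which are known to escape Liouville's obstruction. Act-and-wait control switches the gain off for at least one delay [8] and achieves deadbeat control of a scalar unstable plant [9]. Zhang and Fridman [10] recently stabilized every controllable and observable plant using time-varying gains and designed delays. Those constructions use periods longer than the delay. Here the delays and mean weights are fixed by the network, and the period may be much shorter than every delay.

Two of our tools are borrowed from other settings. The pulse design uses commutators, as in nonholonomic control [11]. The constant 16 comes from Hurwitz's classical use of the modular function [12], which has also been applied to simultaneous stabilization [13].

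**Contribution.** We consider linear networks with scalar nodes, known positive delays, and independent periodic vibrations on all edges. There are four contributions.

1. We show that a train of pulses can relay a state along any walk of length at least two, leaving no lasting effect on the intermediate nodes (Lemma 1).
2. For unrestricted amplitudes, we give a necessary and sufficient graph condition for stabilizability and find the optimal decay rate (Theorem 1).
3. For periods $T\to0$ and amplitudes $O(1/T)$, we characterize the attainable rates (Theorem 2). The converse covers all periodic waveforms in this regime and does not assume that an averaged system exists.
4. In the same regime, we obtain the exact region for a single loop, a weight-independent sufficient condition for heterogeneous nodes, and a sharp threshold for identical nodes with a long common delay (Theorems 3–5).

**Notation.** The digraph $\mathcal G=(\mathcal V,\mathcal E)$ has nodes $1,\dots,n$, has at least one edge, and may have self-loops. An edge $e=(j,i)$ goes from $j$ to $i$. The matrix $E_e$ has a 1 in position $(i,j)$ and zeros elsewhere. A *walk* $\gamma=(e_1,\dots,e_m)$ is a sequence of consecutive edges, with repetitions allowed. We write $|\gamma|=m$ and $E_\gamma=E_{e_m}\cdots E_{e_1}$. A *subwalk* is a nonempty block of consecutive edges of a walk. The spectral radius is $\rho(\cdot)$, and the imaginary unit is $\mathrm i$.

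## II. Problem Formulation

### A. Vibrational Control of Delayed Edges

Node $i$ has an intrinsic rate $d_i\in\mathbb R$. Edge $e$ has a weight $a_e\in\mathbb R$ and a delay $\tau_e>0$. With $D=\operatorname{diag}(d_1,\dots,d_n)$, the controlled network is

$$
\dot x(t)=Dx(t)+\sum_{e\in\mathcal E}\big(a_e+w_e(t)\big)E_e\,x(t-\tau_e).\tag{1}
$$

The delay $\tau_\gamma$ of a walk is the sum of the delays of its edges.

A *vibrational control of period $T$* is a family $w=(w_e)$ of real, bounded, measurable, $T$-periodic functions with zero mean. Its amplitude is $\|w\|=\max_e\|w_e\|_\infty$. As in [1], the total gain $a_e+w_e(t)$ may change sign. The rates $d_i$ are not vibrated.

The *growth rate* $\alpha(w)$ is the infimum of all $\beta$ such that every solution of (1) with continuous initial history is $O(e^{\beta t})$. Exponential stability is equivalent to $\alpha(w)<0$.

**Definition 1 (Vibrational stabilizability).** The network is *vibrationally stabilizable* if $\alpha(w)<0$ for some vibrational control $w$.

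### B. High-Frequency Vibrations

The classical theory uses inputs $\varepsilon^{-1}V(t/\varepsilon)$ with small $\varepsilon$. With delays, the phases $\tau_e/\varepsilon$ change with $\varepsilon$. We therefore allow the waveform to depend on the period.

**Definition 2 (First-order stabilizability).** A sequence of vibrational controls $w_k$ with periods $T_k$ is of *first order* if $T_k\to0$ and $\sup_kT_k\|w_k\|<\infty$. The network is *first-order stabilizable* if some such sequence satisfies $\alpha(w_k)<0$ for all $k$.

## III. Sampled Systems and Functioning Networks

Consider a walk $j\to p\to i$. A positive pulse on the first edge, followed by a negative one, writes a copy of $x_j$ into node $p$ and then erases it. The brief excursion of $x_p$ still travels along the second edge. A zero-mean pulse that meets it there transfers the copy to node $i$. The delays allow these operations to be placed at different phases of the period, so that they do not interfere.

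Let $\Gamma$ be a finite set of walks and let $\eta>0$. We call $T$ *$\eta$-nonresonant* for $\Gamma$ if $\operatorname{dist}(\tau_{\gamma'}/T,\mathbb Z)\ge\eta$ for every subwalk $\gamma'$ of a walk in $\Gamma$. Put $N_\gamma=\lceil\tau_\gamma/T\rceil$.

**Lemma 1 (Exact sampled dynamics).** *Let $\Gamma\supseteq\mathcal E$ be a finite set of walks, and let $T$ be $\eta$-nonresonant for $\Gamma$. Prescribe $b_\gamma\in\mathbb R$ for each $\gamma\in\Gamma$ with $|\gamma|\ge2$. Let $\mu$ be the largest of the numbers $|b_\gamma|^{1/|\gamma|}$, or zero if there are none.*

*There is $h_0=h_0(\Gamma,\eta)>0$ such that, for every $h\in(0,h_0]$, some smooth vibrational control $w$ of period $T$ and some real numbers $b_e$, $e\in\mathcal E$, have the following properties.*

*(i) For all large $k$, every solution of (1) satisfies*

$$
x(kT)=e^{TD}x((k-1)T)+\sum_{\gamma\in\Gamma}b_\gamma E_\gamma\,x((k-N_\gamma)T).\tag{2}
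$$

*(ii) We have $\alpha(w)<\beta$ whenever*

$$
Q(\zeta)=I-\zeta e^{TD}-\sum_{\gamma\in\Gamma}b_\gamma E_\gamma\zeta^{N_\gamma}\tag{3}
$$

*is invertible for all $|\zeta|\le e^{-\beta T}$.*

*(iii) As $h\to0$, each $b_e$ tends to a limit $b_e^0$ that does not depend on the prescribed coefficients. Moreover, $|b_e^0|\le|a_e|Te^{2T\|D\|}$.*

*(iv) If $T\le1$ and $h=h_0$, then*

$$
|b_e-Ta_e|\le CT(T+\mu),\qquad \|w\|\le C(1+\mu/T),
$$

*where $C$ depends only on the network, $\Gamma$, and $\eta$.*

The parameter $h$ is the pulse width as a fraction of the period. If $b_\gamma=Tc_\gamma$ and $T$ is small, then (2) is an Euler scheme for a time-invariant delay system. These systems play the role of the functioning networks in [1].

**Definition 3 (Completion).** A *completion* of the network is a matrix function

$$
\bar A(s)=D+\sum_{e\in\mathcal E}a_eE_ee^{-s\tau_e}+\sum_{|\gamma|\ge2}c_\gamma E_\gamma e^{-s\tau_\gamma},\tag{4}
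$$

where the $c_\gamma$ are real and finitely many are nonzero. Its growth rate $\alpha(\bar A)$ is the supremum of the real parts of the zeros of $\det(sI-\bar A(s))$. Let $\alpha^*$ be the infimum of $\alpha(\bar A)$ over all completions.

A completion keeps the original edges and adds connections along longer walks. Each added connection has an arbitrary weight and inherits the delay of its walk.

The determinant has finitely many zeros in any right half-plane. Hence $\alpha(\bar A)<\beta$ if and only if it has no zero with $\operatorname{Re}s\ge\beta$.

## IV. Vibrational Stabilizability

### A. Structural Condition

Let $\alpha_0$ be the largest $d_i$ among the nodes that lie on no cycle, with $\alpha_0=-\infty$ if there are none.

For a strongly connected component $\mathcal C$ that has a cycle, consider the additive group generated by the delays of its cycles. Let $\tau_{\mathcal C}$ be the infimum of its positive elements. Thus $\tau_{\mathcal C}=0$ if two cycle delays are incommensurable, and otherwise it is their greatest common divisor. Put $\tau_*=\max_{\mathcal C}\tau_{\mathcal C}$, with $\tau_*=0$ for an acyclic graph.

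**Theorem 1 (Structural vibrational stabilizability).** *The network is vibrationally stabilizable if and only if $d_i<0$ for every node $i$ that lies on no cycle. More precisely:*

*(i) Every vibrational control satisfies $\alpha(w)\ge\alpha_0$.*

*(ii) Let $\beta>\alpha_0$ and $T>\tau_*$, and suppose that no walk has its delay in $T\mathbb Z$. Then $\alpha(w)<\beta$ for some smooth vibrational control of period $T$.*

The condition on walks excludes only countably many periods. The theorem places no bound on the amplitude.

**Example 1.** Consider the network $1\rightleftarrows2\rightleftarrows3$, with round-trip delays $1$ and $\sqrt2$ and with all $d_i>0$. Without the delays, no zero-mean vibration stabilizes it. With them, $\alpha_0=-\infty$ and $\tau_*=0$. Any decay rate can be exceeded at arbitrarily high frequency, whatever the weights.

### B. General Condition for First-Order Vibrations

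Lemma 1 realizes completions by one particular design. The next theorem shows that no other first-order design achieves a better rate.

**Theorem 2 (First-order stabilizability).** *For every network of the form (1) and every $\beta\in\mathbb R$, the following statements are equivalent:*

*(i) Some completion satisfies $\alpha(\bar A)<\beta$.*

*(ii) There are smooth vibrational controls $w_k$ with $T_k\to0$, $T_k\|w_k\|\to0$, and $\alpha(w_k)<\beta$ for all $k$.*

*(iii) Some first-order sequence satisfies $\alpha(w_k)<\beta$ for all $k$.*

*In particular, the network is first-order stabilizable if and only if $\alpha^*<0$.*

The main step is the implication from (iii) to (i). A vibration of size $1/T$ is not a small perturbation over one period. We show that the bound on the growth rate nevertheless forces $n$ slow modes to separate from all the others. A completion is then extracted from these modes.

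**Corollary 1 (Short delays).** *Suppose that $\alpha_0<0$, and multiply all delays by $\nu>0$. For all sufficiently small $\nu$, the network is first-order stabilizable.*

Thus arbitrarily short delays remove the trace obstruction even under the classical scaling. The order of limits matters: the period tends to zero while the delays are held fixed.

## V. Explicit Limits of First-Order Vibrations

### A. A Single Loop

**Theorem 3 (Exact region).** *The system $\dot x(t)=d\,x(t)+(a+w(t))x(t-\tau)$ is first-order stabilizable if and only if*

$$
\Big|a\tau+\tfrac12e^{d\tau}\Big|<2(\ln16-d\tau).\tag{5}
$$

**Example 2.** Without vibrations, a stabilizing weight $a$ exists if and only if $d\tau<1$ [14]. First-order vibrations raise this limit to $\ln16\approx2.77$. For $d=0$, they enlarge the admissible range of $a\tau$ from $(-\pi/2,0)$ to approximately $(-6.05,5.05)$.

If $d\tau\ge\ln16$, no first-order sequence stabilizes the loop. Theorem 1 still provides stabilizing vibrations with periods above $\tau$.

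### B. Heterogeneous Nodes

Let $\ell_i$ be the least delay of a cycle through node $i$, with $\ell_i=\infty$ if there is none.

**Theorem 4 (A weight-independent condition).** *Suppose that $d_i\ne d_j$ for every edge $(j,i)$, so that in particular there are no self-loops. Then $\alpha^*$ does not depend on the edge weights, and*

$$
\alpha^*\le\max_i\Big(d_i-\frac{\ln16}{\ell_i}\Big).
$$

Such a network is therefore first-order stabilizable if each node with $d_i\ge0$ lies on a cycle and satisfies $d_i\ell_i<\ln16$. If all nodes are stable, this holds for all weights and all delays.

### C. Long Delays

**Theorem 5 (Long common delay).** *Suppose that all edges have the same delay $\tau$. Fix $D$ and $A=\sum_ea_eE_e$.*

*(i) If some $d_i>0$, then for all sufficiently large $\tau$ the network is not first-order stabilizable.*

*(ii) Let $D=dI$ with $d<0$. If $\rho(A)<2|d|$, the network is first-order stabilizable for every $\tau>0$. If $\rho(A)>2|d|$, then for all sufficiently large $\tau$ it is not.*

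Without vibrations, the corresponding threshold in (ii) is $\rho(A)=|d|$.

## VI. Conclusion

Delays change what vibrations on the edges of a network can accomplish. With unrestricted periods and amplitudes, the only obstruction is a node that is not stable and lies on no cycle. For first-order vibrations, the attainable rates are those of the completions, which leads to the sharp limits in Theorems 3 and 5.

Several questions are not settled here. The converse in Theorem 2 does not cover almost periodic inputs or amplitudes larger than $O(1/T)$. In particular, we do not know whether larger amplitudes can beat (5) as $T\to0$. For a general network, we give no bound on the walk lengths needed in a stable completion. Finally, the design uses the exact delays, and its tolerance to errors in them remains to be quantified.

## Appendix

### A. Proof of Lemma 1

*Step 1: Pulse shapes.* Consider the chain

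$$
y_0'=0,\qquad y_p'=u_p\,y_{p-1},\quad p=1,\dots,m.\tag{6}
$$

Let $F_{pq}$ denote the matrix units indexed by $0,\dots,m$. A smooth bump of integral $\pm1$ in $u_p$ alone gives the transition matrix $I\pm F_{p,p-1}$. For $p\ge2$,

$$
(I+F_{p,p-1})(I+F_{p-1,0})(I-F_{p,p-1})(I-F_{p-1,0})=I+F_{p0}.
$$

By induction, there are smooth inputs $\phi_1,\dots,\phi_m$ supported in $(-\frac12,\frac12)$ whose transition matrix is $I+F_{m0}$. For $m=1$ we use one nonnegative bump. For $m\ge2$ each $\int\phi_p$ is zero, because it equals the $(p,p-1)$ entry of the transition matrix.

Given $\kappa\in\mathbb R$, set

$$
u_p(\sigma)=|\kappa|^{1/m}(hT)^{-1}\phi_p\big(\sigma/(hT)\big),
$$

and reverse the sign of $u_1$ if $\kappa<0$. The transition matrix over $|\sigma|\le hT/2$ is then $I+\kappa F_{m0}$.

*Step 2: Timing.* For each $\gamma=(e_1,\dots,e_m)\in\Gamma$, we choose an offset $o_\gamma\in[-3\eta T/8,-\eta T/8]$ and put

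$$
t_{\gamma,p}=o_\gamma-\sum_{q>p}\tau_{e_q},\qquad p=0,\dots,m.
$$

Let $R$ be the total number of these points, and let $h_0=\eta/(20R^2)$. By nonresonance, the points of one walk are at least $\eta T$ apart modulo $T$.

Choose the offsets one at a time. Requiring the new points to be at least $2h_0T$ from the earlier ones excludes a set of offsets of measure at most $4R^2h_0T<\eta T/4$. A valid choice therefore exists, and it does not depend on $h$ or on the $b_\gamma$.

The *windows* $t_{\gamma,p}+[-hT/2,hT/2]$ are now pairwise disjoint modulo $T$. Call a window *terminal* if $p=m$. Modulo $T$, the terminal windows lie in $((1-\eta/2)T,T)$, and all others lie in $(\eta T/2,(1-\eta)T)$.

Let $v_0,\dots,v_m$ be the nodes of $\gamma$, and take the inputs of Step 1 with a parameter $\kappa_\gamma$. For $p\ge1$ and $|\sigma|\le hT/2$, give edge $e_p$ the total gain

$$
a_{e_p}+w_{e_p}(t_{\gamma,p}+\sigma)=e^{(d_{v_p}-d_{v_{p-1}})\sigma}u_p(\sigma).\tag{7}
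$$

Extend these pulses periodically, and let the total gain of each edge be zero at all other times. At most one edge is active at any time, and none is active in a window with $p=0$.

*Step 3: Dynamics.* For large $k$, the functions

$$
y_p(\sigma)=e^{-d_{v_p}\sigma}x_{v_p}(kT+t_{\gamma,p}+\sigma)
$$

satisfy (6), because $t_{\gamma,p}-\tau_{e_p}=t_{\gamma,p-1}$. Thus $y_p$ returns to its initial value for $p<m$, while $y_m$ gains $\kappa_\gamma y_0$. Across a nonterminal window, the net change of the state is the same as under $\dot x=Dx$.

The time $kT+t_{\gamma,0}$ lies in the period that starts at $(k-N_\gamma)T$, before all terminal windows of that period. Hence

$$
y_0=e^{d_{v_0}(N_\gamma T+t_{\gamma,0})}x_{v_0}((k-N_\gamma)T).
$$

Adding the contributions of the terminal windows gives (2) with $b_\gamma=\theta_\gamma\kappa_\gamma$, where

$$
\theta_\gamma=\exp\big(-d_{v_m}o_\gamma+d_{v_0}(N_\gamma T+t_{\gamma,0})\big),\qquad |\ln\theta_\gamma|\le2T\|D\|.
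$$

For $|\gamma|\ge2$, take $\kappa_\gamma=b_\gamma/\theta_\gamma$. This proves (i).

Outside the active windows, $x(t)$ is a combination of a bounded number of recent samples, with bounded coefficients. By (6), the same holds inside them. Under the hypothesis of (ii), the samples are $O(e^{\beta'kT})$ for some $\beta'<\beta$. This proves (ii).

*Step 4: Zero mean.* For $m\ge2$ we have $\int u_p=0$, so the pulse (7) has integral $O(hT\mu)$. Here and below, the constants are uniform for bounded $T$.

For each edge $e$, choose the remaining parameter $\kappa_e$ so that its total gain has integral $Ta_e$ over one period. Then $w_e$ has zero mean, and

$$
\kappa_e=Ta_e+O\big(hT(T+\mu)\big).
$$

This gives (iii) with $b_e^0=\theta_eTa_e$. It also gives the first estimate in (iv), since $\theta_e=1+O(T)$. The amplitude estimate follows from the definition of $u_p$. ∎

### B. Proof of Theorem 1

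Suppose that node $i$ lies on no cycle. Take an initial history equal to one at $i$ and zero elsewhere. All nodes with a walk to $i$ remain at zero, so $x_i(t)=e^{d_it}$. This proves (i).

For (ii), let $\mathcal C$ be a component with a cycle, and let $i,j\in\mathcal C$. We claim that every sufficiently large integer equals $N_\gamma$ for some walk $\gamma$ from $j$ to $i$.

The delays of closed walks at $j$ form a semigroup $S$. Every cycle delay of $\mathcal C$ belongs to the group $S-S$: take a closed walk that visits the cycle, with and without an extra lap. Since $T>\tau_{\mathcal C}$, there are $r,r+\delta\in S$ with $0<\delta<T$. The numbers $kr+l\delta$, with $k\ge1$ and $0\le l\le k$, belong to $S$ and eventually have gaps at most $\delta$. Appending a fixed walk from $j$ to $i$ proves the claim.

Choose $N_0>\max_eN_e$ so that the claim holds for all integers $N\ge N_0$ and all such $\mathcal C,i,j$.

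For numbers $b_e$ satisfying the bound in Lemma 1(iii), let $Q_0(\zeta)$ be the $\mathcal C$-block of

$$
I-\zeta e^{TD}-\sum_eb_eE_e\zeta^{N_e}.
$$

Let $H$ be the Taylor polynomial of degree $N_0-1$ of $\log Q_0$ at zero. Then $e^{H(\zeta)}$ is entire, is invertible everywhere, and equals $Q_0(\zeta)+O(\zeta^{N_0})$. For large $N_1$, its Taylor polynomial

$$
Q_0(\zeta)+\sum_{N=N_0}^{N_1}X_N\zeta^N\tag{8}
$$

is invertible on $|\zeta|\le e^{-\beta T}$. The matrices $X_N$ are real. By compactness, one $N_1$ works for all admissible $b_e$ and all components.

Let $\Gamma$ consist of the edges and one walk from $j$ to $i$ with $N_\gamma=N$, for each $\mathcal C$, each $i,j\in\mathcal C$, and each $N_0\le N\le N_1$. The added walks have length at least two. The period $T$ is $\eta$-nonresonant for $\Gamma$ for some $\eta>0$, and Lemma 1 now fixes the limits $b_e^0$.

Compute (8) for these limits, and prescribe $b_\gamma=-(X_N)_{ij}$. As $h\to0$, the matrix (3) tends to a block triangular matrix. Its diagonal blocks are the polynomials (8) and the scalars $1-\zeta e^{Td_i}$ for nodes on no cycle. All are invertible on $|\zeta|\le e^{-\beta T}$, since $\beta>\alpha_0$. Invertibility persists for small $h$, and Lemma 1(ii) applies. ∎

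### C. Proof of Theorem 2

Clearly (ii) implies (iii).

**(i) implies (ii).** Let $\Gamma$ consist of the edges and the walks in the completion. Let $J$ be the number of their subwalks, and put $\eta=1/(4J)$. Each subwalk violates $\eta$-nonresonance on a set of frequencies $1/T$ of density $2\eta$. Hence there are $\eta$-nonresonant periods $T\to0$.

Apply Lemma 1 with $b_\gamma=Tc_\gamma$ and $h=h_0$. Then $\mu\to0$, so $T\|w\|\to0$ and $b_e/T\to a_e$. Moreover,

$$
\frac{Q(e^{-sT})}{T}=\frac{I-e^{T(D-sI)}}{T}-\sum_{\gamma\in\Gamma}\frac{b_\gamma}{T}E_\gamma e^{-sTN_\gamma}.
$$

Suppose that, for arbitrarily small $T$, this matrix is singular at some $s_T$ with $\operatorname{Re}s_T\ge\beta$ and $|\operatorname{Im}s_T|\le\pi/T$. The sum is bounded there, so $|1-e^{T(d_i-s_T)}|=O(T)$ for some $i$. Thus $s_T$ is bounded. Any limit point is a zero of $\det(sI-\bar A(s))$ with real part at least $\beta$, contrary to (i). Lemma 1(ii) therefore applies for all small $T$ in the sequence.

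**(iii) implies (i).** We write $T,w$ for $T_k,w_k$ and take $k$ large throughout. On $L^2(\mathbb R/\mathbb Z;\mathbb C^n)$, define

$$
L(z)=-\frac{d}{d\sigma}+TD+\sum_ez_eB_e,\qquad z\in\mathbb C^{\mathcal E},
$$

where

$$
(B_ep)(\sigma)=T\big(a_e+w_e(T\sigma)\big)E_e\,p(\sigma-\tau_e/T).
$$

We have $\|B_e\|\le M$ with $M$ independent of $k$. Thus $L(z)$ is a bounded perturbation of a skew-adjoint operator whose eigenvalues are the points of $2\pi\mathrm i\mathbb Z$, each of multiplicity $n$. It has compact resolvent, and we use standard analytic perturbation theory [15].

Put $z(s)=(e^{-s\tau_e})_e$ and $\tau_{\min}=\min_e\tau_e$. If $L(z(s))p=Tsp$, then $e^{st}p(t/T)$ solves (1). Therefore

$$
Ts\notin\operatorname{spec}L(z(s))\qquad\text{for }\operatorname{Re}s\ge\beta.\tag{9}
$$

Conjugation by multiplication with $e^{2\pi\mathrm ij\sigma}$, $j\in\mathbb Z$, gives

$$
\operatorname{spec}L(z(s))=\operatorname{spec}L\big(z(s+2\pi\mathrm ij/T)\big)-2\pi\mathrm ij.\tag{10}
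$$

*Step 1: The spectrum for large $\operatorname{Re}s$.* Choose $r_0>\beta$ with $M\sum_ee^{-r_0\tau_e}\le\frac12$, and put $r_1=r_0+1$. On the polydisc $|z_e|<e^{-r_0\tau_e}$, the spectrum of $L(z)$ lies within distance

$$
T\|D\|+M\sum_e|z_e|<1\tag{11}
$$

of $2\pi\mathrm i\mathbb Z$. Exactly $n$ eigenvalues, counted with multiplicity, lie in the unit disc. Let $\chi_k(\lambda,z)$ be the monic polynomial with these roots. Its coefficients are holomorphic in $z$ and uniformly bounded.

We claim that the roots of $\chi_k(\cdot,z(s))$ tend to zero uniformly on $\operatorname{Re}s=r_1$. Otherwise, along a subsequence, some root at a point $s=r_1+\mathrm iy_k$ stays away from zero. By Montel's theorem and compactness, we may assume that $\chi_k\to\chi$ locally uniformly and $z(\mathrm iy_k)\to\phi$. Define

$$
f(\lambda,s)=\chi(\lambda,\phi z(s)),\qquad \operatorname{Re}s>r_0,
$$

where the product is taken entrywise. Then $f(\lambda,r_1)\not\equiv\lambda^n$. By (11), the roots of $f(\cdot,s)$ are $O(e^{-\tau_{\min}\operatorname{Re}s})$.

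The flow $y\mapsto z(\mathrm iy)$ is a translation flow on a compact group, so it visits each neighborhood of $\phi$ with bounded gaps. Given a real $\omega\ne0$, we can therefore choose $y_k'$ with $T_ky_k'\to\omega$ and $z(\mathrm iy_k')\to\phi$. By (9), the functions

$$
s\mapsto\chi_k\big(T_k(s+\mathrm iy_k'),\,z(s+\mathrm iy_k')\big)
$$

have no zeros. They converge locally uniformly to $f(\mathrm i\omega,s)$, which is nonzero for large $\operatorname{Re}s$. By Hurwitz's theorem, $f(\mathrm i\omega,\cdot)$ has no zeros.

Write $f=\lambda^mf_1$ with $f_1(0,\cdot)\not\equiv0$. Then $f_1$ has positive degree. Letting $\omega\to0$ and using Hurwitz's theorem again shows that $f_1(0,\cdot)$ has no zeros. Thus no root of $f_1(\cdot,s)$ ever lies on the imaginary axis.

It follows that the sum of the roots on each side of the axis is holomorphic in $s$. Hence $\sum|\operatorname{Re}\lambda|$, taken over the roots of $f_1(\cdot,s)$, is a positive harmonic function on a half-plane. It decays exponentially along the real axis, whereas Harnack's inequality bounds it below by $c/s$ for large real $s$. This contradiction proves the claim.

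By (10), we conclude that

$$
\sup\big\{|e^\lambda-1|:\lambda\in\operatorname{spec}L(z(s)),\ \operatorname{Re}s=r_1\big\}\longrightarrow0.\tag{12}
$$

*Step 2: Propagation to the left.* Choose $K$, independent of $k$, that bounds $\|TD+\sum_ez_e(s)B_e\|$ on $\operatorname{Re}s\ge\beta-3$. With $L=L(z(s))$, put

$$
G(s)=(e^L-I)\big((K+1)I-L\big)^{-1}.
$$

This operator is compact, holomorphic in $s$, and of norm at most $e^K+1$.

Its nonzero eigenvalues are exactly the nonzero numbers $(e^\lambda-1)/(K+1-\lambda)$ with $\lambda\in\operatorname{spec}L$. Indeed, an eigenspace of $G$ for a nonzero eigenvalue is finite dimensional and invariant under the resolvent of $L$, so it contains an eigenvector of $L$. The other inclusion is immediate. By (12), $\rho(G(s))\to0$ uniformly on $\operatorname{Re}s=r_1$.

Vesentini's theorem [16] states that $\ln\rho(G(s))$ is subharmonic whenever $G$ is a holomorphic function with values in a Banach algebra. Apply the three-lines inequality on the strip $\beta-2\le\operatorname{Re}s\le r_1$. It gives $\rho(G(s))\to0$ uniformly on $\beta-1\le\operatorname{Re}s\le r_1$. Together with (11), this shows that, for large $k$,

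$$
\operatorname{spec}L(z(s))\cap\{1\le|\lambda|\le3\}=\emptyset\qquad\text{for }\operatorname{Re}s\ge\beta-1.\tag{13}
$$

Fix one such $k$ from now on.

*Step 3: Reduction to $n$ modes.* Let $Z$ be the closure of $\{z(s):\operatorname{Re}s\ge\beta-1\}$, which is compact. Isolated eigenvalues persist under small perturbations. Hence (13) implies that the circle $|\lambda|=2$ avoids the spectrum for every $z\in Z$. The operators

$$
P=\frac1{2\pi\mathrm i}\oint_{|\lambda|=2}(\lambda-L)^{-1}d\lambda,\qquad
S=LP=\frac1{2\pi\mathrm i}\oint_{|\lambda|=2}\lambda(\lambda-L)^{-1}d\lambda
$$

are therefore holomorphic in $z$ near $Z$. As functions of $s$ they are bounded, and $P'(s)=O(e^{-\tau_{\min}\operatorname{Re}s})$. At $z=0$ they equal $P_0$ and $TDP_0$, where $P_0$ is the averaging projection onto constant functions.

We use Kato's transformation function. It solves $U'=[P',P]U$ with $U(+\infty)=I$, or equivalently

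$$
U(s)=I-\int_0^\infty\big([P',P]U\big)(s+r)\,dr.\tag{14}
$$

The decay of $P'$ makes $U$ and $U^{-1}$ bounded and holomorphic on $\operatorname{Re}s>\beta-1$. Since $P^2=P$, we have $[P,[P',P]]=-P'$. Thus $U^{-1}PU$ is constant and equals $P_0$.

Identifying constant functions with $\mathbb C^n$, define

$$
\hat A(s)=T^{-1}P_0U(s)^{-1}S(s)U(s)P_0.
$$

This matrix is bounded and holomorphic. The eigenvalues of $T\hat A(s)$ are eigenvalues of $L(z(s))$. By (9),

$$
\det(sI-\hat A(s))\ne0\qquad\text{for }\operatorname{Re}s\ge\beta.\tag{15}
$$

*Step 4: Expansion over walks.* Call $X_0+\sum_\gamma X_\gamma e^{-s\tau_\gamma}$ a *walk series* if it converges absolutely for large $\operatorname{Re}s$, its coefficients are real operators, $X_0$ is diagonal in the node index, and $X_\gamma$ has the block pattern of $E_\gamma$.

The resolvent at $z=0$ is diagonal in the node index. The Neumann expansion therefore shows that $P$ and $S$ are walk series. Products and derivatives of walk series are walk series. The integral in (14) divides each coefficient by $\tau_\gamma\ge\tau_{\min}$, so for large $\operatorname{Re}s$ the iteration of (14) converges in the norm of absolute convergence. Hence $U$ and $U^{-1}$ are walk series, and

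$$
\hat A(s)=D+\sum_{|\gamma|\ge1}c_\gamma E_\gamma e^{-s\tau_\gamma}
$$

for large $\operatorname{Re}s$, with real $c_\gamma$.

For a single edge $e$, equation (14) gives $U_e=[P_e,P_0]$. Thus $P_0U_eP_0=0$, and $U$ and $U^{-1}$ do not contribute to $c_e$. Since $w_e$ has zero mean, $P_0B_eP_0=Ta_eE_e$. Therefore

$$
Tc_eE_e=\frac1{2\pi\mathrm i}\oint\lambda(\lambda-TD)^{-1}Ta_eE_e(\lambda-TD)^{-1}d\lambda=Ta_eE_e,
$$

so $c_e=a_e$.

*Step 5: Truncation.* Let $\varphi$ be a real, even, smooth function with compact support that equals one near zero. Let $\psi$ be the Schwartz function with $\int\psi(y)e^{-\mathrm iy\xi}dy=\varphi(\xi)$. Define

$$
\bar A_N(s)=\int_{\mathbb R}\hat A(s+\mathrm iy/N)\psi(y)\,dy.
$$

For large $\operatorname{Re}s$, this equals the finite sum

$$
D+\sum_\gamma\varphi(\tau_\gamma/N)c_\gamma E_\gamma e^{-s\tau_\gamma}.
$$

By analytic continuation, the equality holds on $\operatorname{Re}s>\beta-1$. For large $N$, this sum is a completion.

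The matrices $\bar A_N$ are uniformly bounded and converge locally uniformly to $\hat A$. The zeros of $\det(sI-\bar A_N(s))$ with $\operatorname{Re}s\ge\beta$ thus lie in a fixed compact set. By (15), there are none for large $N$. ∎

*Proof of Corollary 1.* Through each node $i$ that lies on a cycle, choose a closed walk of length at least two. Write its scaled delay as $\nu l_i$, and give it the weight $-1/(\nu l_i)$.

The characteristic matrix of this completion is block triangular. Nodes on no cycle contribute the stable factors $s-d_i$. With $\xi=\nu s$, every other diagonal block equals

$$
\nu^{-1}\big[\operatorname{diag}(\xi+e^{-\xi l_i}/l_i)+O(\nu)\big]
$$

uniformly on $\operatorname{Re}\xi\ge0$.

The function $\xi+e^{-\xi}$ has no zero in this half-plane, since a zero would satisfy $|\xi|\le1$ and hence $\operatorname{Re}e^{-\xi}>0$. The diagonal entries are therefore bounded away from zero. For small $\nu$ the completion is stable, and Theorem 2 applies. ∎

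### D. Proof of Theorem 3

The completions are $d+q(e^{-s\tau})$, where $q(z)=az+\cdots$ is a real polynomial. Put

$$
F(z)=z\,e^{\tau(d+q(z))}=e^{d\tau}z\,(1+a\tau z+\cdots).\tag{16}
$$

A characteristic root $s$ with $\operatorname{Re}s\ge0$ gives $F(e^{-s\tau})=1$. Conversely, suppose that $F(z)=1$ and $|z|\le1$. Then $s=d+q(z)$ satisfies $e^{-s\tau}=z$ and is such a root. Thus the completion is stable if and only if $F$ omits the value 1 on the closed unit disc.

We use the elliptic modular function, written in terms of the nome:

$$
\Lambda(u)=16u\prod_{m\ge1}\Big(\frac{1+u^{2m}}{1+u^{2m-1}}\Big)^8=16u-128u^2+\cdots.
$$

It is holomorphic on $|u|<1$ and is a covering map from $0<|u|<1$ onto $\mathbb C\setminus\{0,1\}$ [12, Ch. VI]. If $F(z)=\Lambda(ze^{-g(z)})$ with $g(0)$ real, then the two coefficients displayed in (16) are matched exactly when

$$
g(0)=\ln16-d\tau,\qquad g'(0)=-a\tau-\tfrac12e^{d\tau}.\tag{17}
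$$

Condition (5) thus reads $|g'(0)|<2g(0)$.

Suppose that a stable completion exists. Then $F$ omits 1 on a disc $|z|<R$ with $R>1$, and it vanishes only at zero. By the covering property, the germ $\Lambda^{-1}\circ F$ at zero continues along every path in the punctured disc. The continuation is single valued, because it is single valued near zero. It takes values in the unit disc and has only a simple zero at the origin, so it has the form $ze^{-g(z)}$.

Schwarz's lemma gives $\operatorname{Re}g\ge\ln R>0$. Carathéodory's inequality for functions with positive real part then gives

$$
|g'(0)|\le2g(0)/R<2g(0).
$$

Conversely, assume (5). Define $g(0)$ and $g'(0)$ by (17), and put

$$
g(z)=g(0)\frac{1+cz}{1-cz},\qquad c=\frac{g'(0)}{2g(0)}\in(-1,1).
$$

Then $|ze^{-g(z)}|<1$ near the closed unit disc. There, $F=\Lambda(ze^{-g})$ omits 1 and $F(z)/z$ has no zeros. Hence

$$
q(z)=\tau^{-1}\log\big(F(z)/z\big)-d=az+\cdots
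$$

is holomorphic near the closed unit disc and has real coefficients. A Taylor polynomial of sufficiently high degree gives a stable completion. Theorem 2 completes the proof. ∎

### E. Proof of Theorem 4

Fix an order of the edges, and let

$$
G(s)=\prod_e\big(I+\kappa_eE_ee^{-s\tau_e}\big).
$$

Since $E_e^2=0$, the inverse of $G$ is also a finite sum over walks.

If $\bar A$ is a completion, then $G^{-1}\bar AG$ is a completion of the network with weights $a_e+\kappa_e(d_i-d_j)$, where $e=(j,i)$. It has the same characteristic determinant. The new weights can be chosen arbitrarily, so $\alpha^*$ does not depend on them.

We may therefore assume that all weights are zero. Let $\beta$ exceed the claimed bound. For a node on a cycle, $(d_i-\beta)\ell_i<\ln16$. Thus (5) holds with $d=d_i-\beta$, $\tau=\ell_i$, and $a\tau=-\frac12e^{d\tau}$.

By Appendix D and a shift of $s$, there is a real polynomial $q_i$ with $q_i(0)=0$ such that $s-d_i-q_i(e^{-s\ell_i})$ has no zero with $\operatorname{Re}s\ge\beta$. For the other nodes, take $q_i=0$.

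The matrix $\operatorname{diag}(d_i+q_i(e^{-s\ell_i}))$ is a completion, because each added term corresponds to laps of a cycle of length at least two. Its growth rate is below $\beta$. ∎

### F. Proof of Theorem 5

With a common delay, a completion is a matrix polynomial $X(z)=D+Az+O(z^2)$ in $z=e^{-s\tau}$.

*Sufficiency in (ii).* If $\rho(A)<2|d|$, the function

$$
d\Big(I+\frac{zA}{2d}\Big)\Big(I-\frac{zA}{2d}\Big)^{-1}=dI+Az+O(z^2)
$$

is holomorphic near the closed unit disc. Its eigenvalues have negative real parts on that disc. The same holds for a Taylor polynomial of sufficiently high degree. This polynomial is a completion, because $A^m$ is a sum over walks of length $m$. It is stable for every $\tau$.

*A compactness principle.* Dufresnoy's theorem [17] states that the holomorphic maps from a planar domain to $\mathbb{CP}^n$ that omit $2n+1$ fixed hyperplanes in general position form a normal family. It has the following consequence.

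**(C)** *Let $Y_k$ be holomorphic $n\times n$ matrix functions on a domain. Suppose that their eigenvalues omit $\mathrm i\delta_k\mathbb Z$, where $0<\delta_k\to0$. If $\rho(Y_k)$ is bounded at one point, then it is locally uniformly bounded.*

To see this, multiply $Y_k$ by positive constants tending to one so that the eigenvalues omit $0,\mathrm i,\dots,2n\mathrm i$. Regard the characteristic polynomials as maps to $\mathbb{CP}^n$. They omit $2n+1$ hyperplanes, which are in general position by the Vandermonde determinant. Being monic, they also omit the hyperplane where the leading coefficient vanishes. By Hurwitz's theorem, a limit either omits this last hyperplane or lies in it. Boundedness at one point excludes the second case, which proves (C).

*A bound on stable completions.* Suppose that there are stable completions $X_k$ for delays $\tau_k\to\infty$. Stability implies that, for $\operatorname{Re}\xi>0$,

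$$
\text{the eigenvalues of }X_k(e^{-\xi})-\frac{\xi}{\tau_k}I\text{ omit }\frac{2\pi\mathrm i}{\tau_k}\mathbb Z.\tag{18}
$$

Let $r_k$ be the largest $r\in(0,\frac12]$ such that

$$
\max_{|z|\le r}\rho(X_k(z))\le\|D\|+1+\frac{\ln(1/r)}{\tau_k}.\tag{19}
$$

We claim that $\inf_kr_k>0$. Otherwise, pass to a subsequence with $r_k\to0$. Equality then holds in (19) at $r_k$, and we denote the common value by $R_k$. Put $l_k=\ln(1/r_k)$ and

$$
Y_k(\xi)=R_k^{-1}\Big(X_k(e^{-l_k\xi})-\frac{l_k\xi}{\tau_k}I\Big).
$$

Since $l_k/\tau_k\le R_k$, we have $\rho(Y_k(1))\le2$. By (18) and (C), $\rho(Y_k)$ is bounded on the segment $\frac12+\mathrm i[-1,1]$. For large $k$, the image of this segment under $\xi\mapsto e^{-l_k\xi}$ is the whole circle $|z|=r_k^{1/2}$.

The coefficients of $\det(\lambda I-X_k(z)/R_k)$ are therefore bounded on $|z|\le r_k^{1/2}$. By Schwarz's lemma, on $|z|\le r_k$ they differ from their values at zero by $O(r_k^{1/2})$. Continuity of roots gives

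$$
1=\max_{|z|\le r_k}\frac{\rho(X_k(z))}{R_k}\le\frac{\|D\|}{\|D\|+1}+o(1),
$$

which is a contradiction.

Thus $\rho(X_k)$ is bounded on a fixed disc around zero. Applying (C) to (18) shows that it is locally bounded on $|z|<1$. Along a subsequence,

$$
p_k(\lambda,z)=\det(\lambda I-X_k(z))\longrightarrow p(\lambda,z)
$$

locally uniformly, with $p(\lambda,0)=\det(\lambda I-D)$.

*Proof of (i).* The functions $p_k(s,e^{-s\tau_k})$ have no zeros on $\operatorname{Re}s>0$ and converge there to $\det(sI-D)$. By Hurwitz's theorem, no $d_i$ is positive. Together with Theorem 2, this proves (i).

*Necessity in (ii).* Let $D=dI$ with $d<0$. Given $\omega\in\mathbb R$, choose $\omega_k\in(2\pi/\tau_k)\mathbb Z$ tending to $\omega$. By (18), the function $p_k(\mathrm i\omega_k+\xi/\tau_k,e^{-\xi})$ has no zeros on $\operatorname{Re}\xi>0$. Since $p(\mathrm i\omega,0)\ne0$, Hurwitz's theorem gives $p(\mathrm i\omega,z)\ne0$ for $|z|<1$. By continuity from $z=0$, all roots of $p(\cdot,z)$ have negative real parts.

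The rest is the usual argument for the spectral Schwarz lemma. Since $X_k(z)=dI+zA+O(z^2)$, the maximum principle lets us pass to the limit and write

$$
p(d+z\mu,z)=z^n\tilde p(\mu,z),\qquad \tilde p(\mu,0)=\det(\mu I-A),
$$

where $\tilde p$ is monic in $\mu$ and holomorphic in $z$.

Let $\mu_j$ be its roots. Since $\operatorname{Re}(d+z\mu_j)<0$, we have $|z\mu_j|<|2d+z\mu_j|$. For each $m\ge1$, the function

$$
\sum_{j=1}^n\Big(\frac{\mu_j}{2d+z\mu_j}\Big)^m
$$

is therefore holomorphic on the unit disc and bounded by $n|z|^{-m}$. The maximum principle gives $|\operatorname{tr}\,(A/2d)^m|\le n$ for all $m$. Hence $\rho(A)\le2|d|$, and Theorem 2 completes the proof. ∎
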